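# The Healing Curve: How Fast Test-and-Set Renaming Can Recover from a Bad State

Claude

*Autonomous unpublished manuscript*

## Abstract

The LevelArray of Alistarh, Kopinsky, Matveev and Shavit lets $n$ threads register and deregister in a shared array, and it repairs itself. If no registration lasts longer than one *generation* of $\Delta$ system steps, then $\log\log n$ generations after an arbitrary state a registration again takes $O(\log\log n)$ steps with high probability. We ask what can be guaranteed while the repair is under way.

We consider an oblivious adversary, linear space, and a sufficiently large polynomial $\Delta$. The algorithms use only test-and-set, reset only locations they have won, and have no identifiers or memory between registrations. In this setting, for $1\le k+1\le\log\log n$, the optimal high-probability cost of a registration after $k$ generations is
$$\Theta\big((k+1)(\log n)^{1/(k+1)}\big).$$
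A single algorithm, which knows neither $k$ nor $\Delta$, attains the whole curve. The lower bound shows that full recovery needs $\Omega(\log\log n)$ generations.

We also locate the LevelArray itself on this curve, for any constant number $c\ge16$ of probes per level. Its expected cost can remain $n^{1-o(1)}$ for $(1-\varepsilon)\log\log\log n$ generations, for any fixed $\varepsilon>0$. It then matches the optimal curve with a delay of $\lceil\log\log\log n\rceil$ generations.

## 1 Introduction

Memory reclamation schemes, transactional memories and combining data structures all keep a table of the threads that are currently active. A thread enters the table by winning a test-and-set on one of its locations, and leaves by resetting that location. This task is known as *long-lived renaming* [11]. Since such a table is used indefinitely, a randomized implementation will occasionally find itself in a state far from the typical one.

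The LevelArray [3] deals with these states without rebuilding. It divides the table into batches of geometrically decreasing size, which a thread probes in order. Call the maximum lifetime of a registration a *generation*. The analysis in [3] repairs one batch per generation, and so restores the $O(\log\log n)$ step bound after $\log\log n$ generations. It gives no guarantee for operations that run earlier. Yet a generation may be very long, as it is set by the slowest thread.

This leaves a basic question about self-healing: *how fast can an operation be when it runs $k$ generations after an arbitrary state?* We call the answer, as a function of $k$, the *healing curve*.

In this paper, we determine the curve up to constant factors. The adversary is oblivious, and a generation is a sufficiently large polynomial number of steps. The algorithms are anonymous, keep no memory between registrations, and access the table only by test-and-set and by resetting their own locations. With linear space, the optimal high-probability cost is $\Theta(\log n)$ at first, $\Theta(\sqrt{\log n})$ after one generation, $\Theta((\log n)^{1/3})$ after two, and so on. It reaches $O(\log\log n)$ after $\Theta(\log\log n)$ generations and no sooner. We also obtain the dependence on the size of the table.

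The algorithm that attains the curve, the *ReturnArray*, differs from the LevelArray in one rule: a thread goes back to the first batch between any two later batches. The first batch is too large to be filled, so these probes thin out the traffic in every state. Each batch therefore improves in every generation, without waiting for its predecessors to finish healing.

The main difficulty lies in showing that nothing heals faster. We do not assume that an algorithm has batches, that its probes are independent, or that it keeps the first location it wins. We extract a ranking of the locations from its probe distribution. We then let the departing threads of each generation block arriving threads just long enough to steer them onto locations of higher rank. The number of coincidences this requires is the same binomial sum that governs the upper bound.

The same tools describe the original LevelArray, with a constant number $c\ge16$ of probes per batch. It can be almost linearly slow in expectation for nearly $\log\log\log n$ generations. After that it follows the optimal curve, because the length of its healthy prefix is squared in every generation.

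**Roadmap.** Section 2 defines the model and Section 3 discusses earlier work. Section 4 describes both algorithms. Section 5.1 proves the upper bound, Section 5.2 the lower bound, and Section 5.3 the bounds for the LevelArray. Section 6 lists open questions.

## 2 System Model and Problem Statement

We work in the asynchronous model of [3], with $n$ processes. Throughout, $n$ is a sufficiently large power of two, and $\log$ is to base two. A process *wins* a test-and-set if it changes the location from 0 to 1. It then *owns* the location until it resets it.

The input of a process is an infinite sequence of operations. A **Get** acquires a name and the following **Free** releases it. We call the interval from the start of a Get to the end of its Free a *session*. A **Call** is one step of unrelated work. A **Collect** reads the table in a fixed number of steps, so we treat it as a run of Calls.

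An execution starts, at time 0, from any configuration that the algorithm can reach with positive probability. Processes may be in mid-session. The *oblivious adversary* sees this configuration and then fixes the inputs and the schedule, which names the process taking each step. Time $T$ is the moment after step $T$.

The adversary is *$\Delta$-compact* if, in every execution, a session beginning at step $s$ is over by step $s+\Delta$. Sessions in progress at time 0 count as beginning at step 0. This is the compactness condition of [3], with the bound made a parameter.

A Get has *age at least $k$* if it begins after step $k\Delta$. We write $\mathrm{Slow}(T,t)$ for the event that a Get begins at step $T$ and takes more than $t$ steps. "With high probability" refers to one such event having probability at most $n^{-\gamma}$, for a constant $\gamma\ge1$.

The lower bound applies to the following class.

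**Definition 1 (Test-and-Set Algorithms).** A *test-and-set algorithm* with $m$ locations and solo bound $M\ge n$ satisfies four conditions.

1. Each step of a Get or Free is a test-and-set on one of the $m$ locations, or a reset of a location that the process owns.
2. A process owns at least one location when its Get returns, and none when its Free returns.
3. All processes run the same randomized code, without identifiers or clocks, and keep no local state between sessions.
4. From any reachable configuration, a process running alone completes its current operation within $M$ steps.

The algorithm is *greedy* if a Get returns as soon as it wins.

The class contains the LevelArray, the ReturnArray, and linear probing with wrap-around. It also contains uniform random probing with a fallback scan.

## 3 Related Work

Long-lived renaming is due to Moir and Anderson [11], and multilevel tables to Broder and Karlin [7]. For one-shot renaming, Alistarh, Aspnes, Giakkoupis and Woelfel [2] gave an $O(\log\log n)$ algorithm and a matching lower bound for test-and-set algorithms. The closest work to ours is the LevelArray paper [3]. We take from it the batches, compactness, and induction over generations. Our Lemma 1 sharpens its observation that the possible starting times of a surviving Get exclude each other. None of our proofs depends on its lemmas.

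Recovery from an arbitrary state has been studied for balls and bins under random removals, notably by Azar, Broder, Karlin and Upfal [4] and by Czumaj [9]. These works bound the time that a given process needs to return to typical behavior. Adversarial deletions from an initially empty system are treated in [5, 6, 8, 12], and insertion-only open addressing in [10]. We know of no earlier tight bound, over a class of algorithms, on the cost during recovery.

Root-of-logarithm trade-offs are familiar from parallel load balancing. Adler, Chakrabarti, Mitzenmacher and Rasmussen [1] showed that a constant number $r$ of rounds forces load $\Omega((\log n/\log\log n)^{1/r})$ for a wide class of strategies. There the algorithm chooses what to do in each round, whereas here generations are invisible to it and the adversary chooses the initial state. Our lower bound shares its tree-shaped certificate with [1] and with the witness trees of [8, 12]. Advancing processes one probe at a time follows [2].

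## 4 The Algorithm

A *probe* in a batch is a test-and-set on a fresh, uniformly random location of that batch. In both algorithms below, a Get returns at its first win and Free is a single reset. A Get that loses all its probes scans a backup array of $n$ locations from left to right. This scan always succeeds [11], so both algorithms are wait-free.

The **LevelArray** [3] has a batch $B_0$ of size $3n/2$, and batches $B_i$ of size $n/2^{i+1}$ for $1\le i<\log n$. A Get makes $c$ probes in each batch, in order.

The **ReturnArray** has a space parameter $\lambda$, a power of two with $2\le\lambda\le n$. Let $\ell=\lfloor(\log n)/4\rfloor$. Batch $B_0$ has size $3\lambda n/4$, and $B_i$ has size $\lambda n/2^{i+2}$ for $1\le i\le\ell$. With the backup, this is at most $(\lambda+1)n$ locations. For $\lambda=2$ the batch sizes are those of the LevelArray.

A Get runs *stages* $i=1,\dots,n$. Stage $i$ consists of seven probes in $B_0$ followed by one probe in $B_i$. For $i>\ell$, this last probe also goes to $B_0$.

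At most $n$ locations are ever owned. Hence, in any state, the seven probes of a stage all lose with probability at most
$$\theta=\Big(\frac4{3\lambda}\Big)^7\le\frac1{8\lambda}.$$
In particular, a Get takes $O(1)$ expected steps at every age.

## 5 Analysis

**Preliminaries.** Our bounds are expressed through
$$\Phi_k(t)=\sum_{j=1}^k\binom tj ,$$
the number of nonempty subsets of a $t$-element set that have at most $k$ elements. We have $\Phi_k(s+t)\ge\Phi_k(s)+\Phi_k(t)$. Pascal's rule gives the recurrence known from the egg-dropping puzzle:
$$\Phi_{k+1}(s)=\sum_{i=1}^s\big(1+\Phi_k(i-1)\big).\tag{1}$$

For $2\le\lambda\le n$, put $L=\log n/\log\lambda$ and define
$$h_k=\min\{t:\Phi_{k+1}(t)\ge L\}.$$
The standard estimates $\Phi_j(t)<2^t$, and $(t/j)^j\le\Phi_j(t)\le(et/j)^j$ for $t\ge j$, give
$$h_k=\Theta\big(\kappa L^{1/\kappa}\big),\qquad \kappa=\min\{k+1,\log 2L\}.\tag{2}$$
We will show that $h_k$ is the healing curve.

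### 5.1 Healing of the ReturnArray

**Theorem 1.** *Fix an integer $\gamma\ge1$, and let $\Delta\le2^{n^{1/8}}$. Run the ReturnArray from any initial configuration against a $\Delta$-compact oblivious adversary. For all $k,s\ge0$ and $T>k\Delta$,*
$$\Pr\big[\mathrm{Slow}(T,8(s+2\gamma))\big]\le\lambda^{-\Phi_{k+1}(s)}+2n^{-\gamma}.$$
*Taking $s=\gamma h_k$, a Get of age at least $k$ takes $O(h_k)$ steps with high probability.*

We first describe the effect of one generation, in a form that applies to both algorithms. Let $c$ be the number of probes that a Get makes in each of $B_1,\dots,B_\ell$, so that $c=1$ for the ReturnArray. The *density* of a batch is the fraction of its locations that are owned.

**Definition 2 (Profiles).** A *profile* is a map $d:\{1,\dots,\ell\}\to[n^{-1/2},1]$, extended by $d(0)=n/|B_0|$. A configuration *obeys* $d$ if $B_i$ has density at most $d(i)$ for all $i\le\ell$.

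Let $p_i(d)$ be the product, over the probes that precede a Get's first probe in $B_i$, of the value of $d$ at the batch probed. A profile $d'$ *follows* $d$ if, for every $1\le i\le\ell$,
$$d'(i)=1\quad\text{or}\quad d'(i)\ge c\,2^{i+2}p_i(d).$$

**Lemma 1.** *Let $d'$ follow $d$, and let $T\ge\Delta$. The probability that the configuration obeys $d$ at all times $T-\Delta,\dots,T-1$, but violates $d'$ at time $T$, is at most $\delta=c\ell\exp(-n^{1/4}/(12c))$.*

*Proof.* Fix $i\ge1$ with $d'(i)<1$, and an index $a$ such that the $a$-th probe of a Get goes to $B_i$. Let $N$ count the processes that at time $T$ own a location won by their $a$-th probe. Put $R=d'(i)|B_i|/c$. If $B_i$ violates $d'$, then $N>R$ for one of the $c$ choices of $a$. Since $|B_i|\ge n/2^{i+1}$, we have
$$R\ge2n\,p_i(d)\quad\text{and}\quad R\ge n^{1/4}/(2c).$$

Operations have random durations, so we do not know in advance which Get of a process $q$ might contribute to $N$. Let $\tau$ be the number of steps that the schedule gives to $q$ up to time $T$. Consider a Get that begins at the $y$-th step of $q$, and is separated from its Free by $w$ Calls. We *mark* it if
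$$y+a-1\le\tau\le y+a-1+w.$$
Only a marked Get can contribute to $N$, and the mark is determined before the Get makes any probe. Any later Get of $q$ begins at a step $y'\ge y+w+2$ of $q$. After a marked Get this gives $y'+a-1>\tau$. So each process has at most one marked Get.

We now generate every probe from a uniform variable $U\in[0,1)$. List the batch with its owned locations first, and probe position $\lfloor U|B|\rfloor+1$, where $|B|$ is the size of the batch. The probe loses exactly when $U$ is less than the current density. Reserve independent variables $U_{q,1},\dots,U_{q,a-1}$ for the first probes of the marked Get of $q$, and use separate variables for all other probes. Each variable is used at most once, and the decision to use it depends only on the past. The execution therefore has the correct distribution.

By compactness, a Get that contributes to $N$ began after step $T-\Delta$. If $d$ was obeyed at times $T-\Delta,\dots,T-1$, then each of its variables $U_{q,j}$ lies below the corresponding value of $d$. This condition on the reserved variables has probability at most $p_i(d)$, independently for different processes.

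On this event, then, $N$ is at most a binomial variable of mean at most $R/2$. By the Chernoff bound, that variable reaches $R$ with probability at most $e^{-R/6}$. A union bound over $i$ and $a$ completes the proof. ∎

**Proposition 1.** *Let $d_0,d_1,\dots,d_g$ be profiles, each following the previous one, where $d_0(i)=1$ for $i\ge1$ and $g\le\log n$. Let $\Delta\le2^{n^{1/8}}$ and $T>g\Delta$, and let $t\le n$ be at most the number of probes that precede the backup. Then $\Pr[\mathrm{Slow}(T,t)]$ is at most $\exp(-\Omega(n^{1/4}))$ plus the product of the values of $d_g$ over the first $t$ probes.*

*Proof.* Let $\delta_j$ be the supremum, over times at least $j\Delta$, of the probability that $d_j$ is violated at that time. Then $\delta_0=0$, and Lemma 1 gives $\delta_{j+1}\le\Delta\delta_j+\delta$. Hence $\delta_g\le(2\Delta)^g\delta=\exp(-\Omega(n^{1/4}))$.

If a Get begins at step $T$, the schedule fixes the times of its first $t$ probes. All of them see a configuration obeying $d_g$, except with probability $t\delta_g$. A probe that sees such a configuration loses with conditional probability at most the corresponding value of $d_g$. ∎

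**The Profiles.** For $k\ge1$, define
$$f_k(i)=\max\big\{\lambda^{-1-\Phi_k(i-1)},\,n^{-1/2}\big\}.$$
This is non-increasing in $i$. If none of $f_k(1),\dots,f_k(s)$ equals $n^{-1/2}$, their product is $\lambda^{-\Phi_{k+1}(s)}$ by (1). Otherwise $f_k(i)=n^{-1/2}$ for all $i\ge s$. In either case,
$$\prod_{i=1}^{s}f_k(i)\le\max\{\lambda^{-\Phi_{k+1}(s)},n^{-1/2}\},\qquad
\prod_{i=1}^{s+2\gamma}f_k(i)\le\max\{\lambda^{-\Phi_{k+1}(s)},n^{-\gamma}\}.\tag{3}$$

*Proof of Theorem 1.* By monotonicity, we may assume that $s$ is at most the least integer $s_0$ with $\Phi_{k+1}(s_0)\ge\gamma L$. For $k=0$ the probability is at most $\theta^s\le\lambda^{-s}$, as required.

For $k\ge1$ we have $s_0=O(\sqrt{\log n})$, so $s+2\gamma\le\ell$. Increasing $k$ beyond $\ell$ changes neither $f_k$ nor $\Phi_{k+1}(s)$, so assume $k\le\ell$. For every profile $d$,
$$2^{i+2}p_i(d)=2^{i+2}\theta^i\prod_{j=1}^{i-1}d(j)\le\lambda^{-i}\prod_{j=1}^{i-1}d(j).$$
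Thus $f_1$ follows the all-ones profile. By the first inequality of (3), $f_{j+1}$ follows $f_j$ for every $j\ge1$. Now apply Proposition 1 to the first $s+2\gamma$ stages, and use the second inequality of (3). ∎

### 5.2 The Lower Bound

**Theorem 2.** *Consider a test-and-set algorithm with $m=\lambda n$ locations, $\lambda\ge2$, and solo bound $M$. Let $\Delta\ge n^2M$, and let $k\ge0$ and $t\ge1$ satisfy $\Phi_{k+1}(t)\le n^{1/4}$. There are a reachable initial configuration and a $\Delta$-compact oblivious adversary for which*
$$\Pr\big[\mathrm{Slow}(k\Delta+1,t)\big]\ge\lambda^{-\Phi_{k+1}(10t)}.$$
*If the algorithm is greedy, this holds with an adversary under which no two Get or Free operations overlap.*

Suppose $\lambda\le n$ and $h_k>10$, and take $t=\lfloor(h_k-1)/10\rfloor$. The probability in Theorem 2 then exceeds $1/n$. Together with Theorem 1 and (2), this gives our main result.

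**Corollary 1.** *Let $3n\le m\le n^2$ and $\lambda=m/n$. Let $9n^3\le\Delta\le2^{n^{1/8}}$. Among test-and-set algorithms with $m$ locations and solo bound at most $\Delta/n^2$, the optimal high-probability cost of a Get of age at least $k$ is $\Theta(h_k)$. The ReturnArray attains it for all $k$ at once. For $m=O(n)$, this cost is $O(\log\log n)$ if and only if $k=\Omega(\log\log n)$.*

**Proof Strategy.** The slow Get needs $t$ particular locations to be owned. Each can be taken by a process of the latest generation, provided that this process loses its own earlier attempts. Those losses need locations owned by the generation before, and so on back to the initial state. We first identify these locations, working backwards in time, and then show that the schedule fills them.

Our adversary and initial configuration are random. By averaging, some fixed choice does at least as well. We assume $k\le t$ until the end of the proof. Note that $t\le n^{1/4}$.

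**Ranks.** A Get that owns nothing can only perform test-and-set operations, and cannot return. Its coins therefore determine a *losing sequence* $X_1,\dots,X_t$, the locations it tries if it loses every time. By condition 3, the sequences of different Gets are independent and identically distributed.

Put $\eta=1/(2tm)$ and let $G_0$ be the certain event. For $i=1,\dots,t$, define
$$K_i=\{x:\Pr[G_{i-1}\text{ and }X_i=x]\ge\eta\},\qquad G_i=G_{i-1}\cap\{X_i\in K_i\}.$$
Each index discards probability at most $m\eta$, so $\Pr[G_t]\ge1/2$.

A location is *ranked* if it belongs to some $K_i$, and its *rank* is the least such $i$. A sequence is a *witness* for a location $x$ of rank $r$ if it satisfies $G_{r-1}$ and $X_r=x$. This happens with probability at least $\eta$. For $j<r$, the $j$-th entry of a witness has rank at most $j$, and so differs from $x$.

**Lemma 2.** *For every set $S$ of at most $n/2$ ranked locations, there is a reachable configuration in which the owned locations are exactly $S$. They have distinct owners, and all other processes are between sessions.*

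*Proof.* We add the elements $x\in S$ one at a time. Choose a witness $x_1,\dots,x_r=x$ that has positive probability. For $j=1,\dots,r$, if $x_j$ is not owned, let an unused process draw this sequence and take $j$ steps. It loses $j-1$ times and wins $x_j$.

Leave the winner of $x$ where it is. Let each of the other processes just used run alone until it has finished its Get and its Free. By conditions 1 and 2, the net effect is to add $x$. At most $n/2+t\le n$ processes are in use at any time. ∎

**The Schedule.** Let $S$ be the set of ranked locations in a uniformly random $(n/2)$-subset of all locations. Start from the configuration of Lemma 2, and call the owners of $S$ *generation 0*.

For $1\le g\le k$, *generation $g$* consists of teams $(g,1),\dots,(g,t)$, each of $b=\lfloor n/(4t^2)\rfloor$ new processes. These teams use at most $n/4$ processes in total. One further process is the *tester*. The input of each of these processes is a Get (or the rest of its current one), then $M$ Calls, then a Free, and then Calls forever.

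*Exchange $g$*, for $1\le g\le k+1$, has three phases. Generation $k+1$ is empty.

1. Each member of each team $(g,r)$ takes $r-1$ steps.
2. Each member of generation $g-1$ in turn takes $3M$ consecutive steps, which end its session.
3. The adversary has a fair coin for each member of generation $g$. The members whose coin shows heads take one step each.

An exchange has at most $W=4nM$ steps. Exchange $g$ starts immediately after step $g(\Delta-W)$. The tester takes $3M$ consecutive steps, starting at step $k\Delta+1$. All remaining steps go to a process that only performs Calls.

Since $\Delta\ge(k+2)W$, the exchanges are disjoint, and the tester runs after exchange $k$ and before exchange $k+1$. Sessions of generation $g$ begin no earlier than step $g(\Delta-W)$ and end by step $g(\Delta-W)+\Delta$. So the adversary is $\Delta$-compact.

**The Witness Tree.** Draw all losing sequences in advance. Suppose that the tester's sequence satisfies $G_t$, and let $A_k$ be its set of entries.

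For $g=k,\dots,1$, suppose that for each $x\in A_g$, of rank $r$ say, some member of team $(g,r)$ has a witness for $x$. Choose the first such member. Let $A_{g-1}$ consist of the first $r-1$ entries of each chosen witness. Finally, suppose that $A_0\subseteq S$. Let $E$ be the event that all these suppositions hold.

An element of $A_{k-j}$ is specified by indices $i_0,\dots,i_j$: take entry $i_0$ of the tester, then entry $i_1$ of the witness for that entry, and so on. An entry at position $i$ has rank at most $i$, so these indices strictly decrease. Hence $|A_{k-j}|\le\binom t{j+1}$, and
$$\sum_{g=1}^k|A_g|\le\Phi_k(t),\qquad|A_0|\le\binom t{k+1}.\tag{4}$$

**Lemma 3.** $\displaystyle\Pr[E]\ge\tfrac12\,(64t^3\lambda)^{-\Phi_k(t)}\,(4\lambda)^{-\binom t{k+1}}$.

*Proof.* The tester contributes the factor $1/2$. The set $A_g$ is determined by the tester and the generations after $g$, so it is independent of the sequences of generation $g$.

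Suppose that $A_g$ has $a$ locations of rank $r$. Then $a\le n^{1/4}\le b/2$. For a member of team $(g,r)$, having a witness for each of these locations defines $a$ disjoint events. Thin them, using auxiliary randomness, to probability exactly $\eta$ each. The probability that each event occurs for exactly one member is
$$b(b-1)\cdots(b-a+1)\,\eta^a(1-a\eta)^{b-a}\ge(b\eta/2)^a\,4^{-ab\eta}\ge(b\eta/4)^a\ge(64t^3\lambda)^{-a}.$$
Here we used $a\eta\le1/2$ and $1/(16t^3\lambda)\le b\eta\le1/2$. Different teams are independent.

Finally, $A_0$ consists of at most $n/4$ ranked locations and is independent of $S$. It lies in $S$ with probability at least $(n/(4m))^{|A_0|}$. Multiply these bounds and apply (4). ∎

**Lemma 4.** *Condition on any losing sequences and any set $S$ for which $E$ holds. With probability at least $4^{-\Phi_k(t)}$, all of $A_k$ is owned when the tester starts.*

*Proof.* Generation 0 owns $A_0$. Suppose that generation $g-1$ owns $A_{g-1}$ when exchange $g$ begins. In phase 1, every chosen member of generation $g$ loses all its attempts. It thus owns nothing, and its next attempt is on the location for which it was chosen.

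After phase 2, only generation $g$ owns locations, and its phase 3 coins have not yet affected anything. Ask for heads for the chosen members, and tails for the current owners of locations in $A_g$. These are disjoint sets of at most $|A_g|$ processes each, so the probability is at least $4^{-|A_g|}$.

In that case, a location of $A_g$ that is already owned stays owned. Any other location of $A_g$ is won in phase 3, either by its chosen member or by an earlier process. The winner takes no further step in this exchange. So generation $g$ owns $A_g$ when the exchange ends. Induction and (4) finish the proof. ∎

**Greedy Algorithms.** For a greedy algorithm, the execution in Lemma 2 has no overlapping operations. We modify the exchanges so that they have none either.

Give each member of generation $g\ge1$ an independent uniform *label* in $\{1,\dots,t\}$. Label each member of generation 0 with the rank of its location. Exchange $g$ now runs through $r=t,\dots,1$. For each $r$, the members of generation $g-1$ with label $r$ first take $3M$ consecutive steps each. Then the members of team $(g,r)$ take $M$ consecutive steps each, which completes their Gets. The exchange still has at most $W$ steps.

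Suppose that generation $g-1$ owns $A_{g-1}$ when exchange $g$ begins. Each of its members owns one location. Ask that every member owning a location of $A_{g-1}\cup A_g$ have the rank of that location as its label. This is certain for $g=1$. For $g\ge2$, these labels have not yet affected anything, so it has probability at least $t^{-|A_{g-1}|-|A_g|}$.

Now consider the moment when the member chosen for a location $x$ of rank $r$ runs. Its first $r-1$ entries have smaller rank, so generation $g-1$ still owns them. Generation $g-1$ does not own $x$. The member therefore wins $x$, unless generation $g$ already owns it. Thus Lemma 4 holds for this schedule, with $t^{-2\Phi_k(t)}$ in place of $4^{-\Phi_k(t)}$.

*Proof of Theorem 2.* If all of $A_k$ is owned, the tester loses its first $t$ attempts. For either schedule, this has probability at least
$$\tfrac12\,(256t^5\lambda)^{-\Phi_k(t)}(4\lambda)^{-\binom t{k+1}}\ \ge\ \lambda^{-1-9t\Phi_k(t)-3\binom t{k+1}},$$
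where we used $\lambda\ge2$ and $t\le2^{t-1}$.

To bound the exponent, split a set of size $10t$ into ten blocks of size $t$. There are $9t\Phi_k(t)$ subsets with between 1 and $k$ elements in the first block and exactly one element outside it. Another $10\binom t{k+1}$ subsets have $k+1$ elements within one block. If the second family is empty, then $k\ge1$ and no singleton has been counted. In both cases,
$$1+9t\Phi_k(t)+3\binom t{k+1}\le\Phi_{k+1}(10t).$$

It remains to treat $k>t$. The construction for age $t$ has $A_0=\emptyset$ by (4), so it works from the empty table. Precede it by $(k-t)\Delta$ Call steps, and note that $\Phi_{t+1}(10t)\le\Phi_{k+1}(10t)$. ∎

**Notes on the Argument.** Theorems 1 and 2 determine the tail as well as the curve. Down to inverse polynomial probabilities, the best possible probability of exceeding $t$ steps at age $k$ is $\lambda^{-\Phi_{k+1}(\Theta(t))}$, for $t$ above a constant.

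The greedy case shows that the obstacle is not contention. It is present in sequential open addressing, when keys have independent probe sequences, take the first free cell, and are never moved.

### 5.3 Healing of the LevelArray

The LevelArray does not return to $B_0$, so a bad state can send many operations to the backup. The next theorem determines how long this lasts, up to a factor $1+o(1)$. In this section $\lambda=2$.

**Theorem 3.** *Consider the LevelArray with a constant number $c\ge16$ of probes per batch.*

*(a) Let $\Delta\le2^{n^{1/8}}$ and $k\ge1$. From any initial configuration, against a $\Delta$-compact oblivious adversary, a Get of age at least $k+\lceil\log\log\log n\rceil$ takes $O(h_k)$ steps with high probability.*

*(b) Fix $\varepsilon>0$. Let $\Delta\ge2n^3$ and $1\le k\le(1-\varepsilon)\log\log\log n$. There are a reachable initial configuration and a $\Delta$-compact oblivious adversary for which the Get beginning at step $k\Delta+1$ takes $n^{1-o(1)}$ steps with probability $n^{-o(1)}$. Its expected cost is therefore $n^{1-o(1)}$.*

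*Proof of (a).* Here $p_i(d)=(2/3)^c\prod_{j=1}^{i-1}d(j)^c$, and $4c(2/3)^c\le1/8$. So $d'$ follows $d$ provided that, whenever $d'(i)<1$,
$$d'(i)\ge2^{i-3}\prod_{j=1}^{i-1}d(j)^{16}.\tag{5}$$

Let $e_J$ be the profile with $e_J(i)=2^{-i}$ for $i\le J$, and $e_J(i)=1$ for $i>J$. We claim that $e_{(2J+1)^2}$ follows $e_J$. Take $i\le(2J+1)^2$ and put $u=\min\{i-1,J\}$. Then $i\le(2u+1)^2$, and so $2i\le8u(u+1)+2$. The right side of (5) is $2^{i-3-8u(u+1)}\le2^{-i}$, which proves the claim.

Start from the all-ones profile $e_0$. After $g\ge2$ applications of the claim, we have $J\ge2^{2^{g-1}}$. Put $D=\lceil\log\log\log n\rceil$. After $D+1$ applications we have $J\ge\ell$, and the profile is $f_1$.

Next, $f_{j+1}$ follows $f_j$. Indeed, the product $P=f_j(1)\cdots f_j(i-1)$ is at most $2^{-(i-1)}$. Hence $2^{i-3}P^{16}\le P/4\le f_{j+1}(i)$, by (3).

We thus reach $f_k$ after $D+k$ generations. As in Theorem 1, we may assume $k\le\ell$. Let $s$ be least with $\Phi_{k+1}(s)\ge\gamma\log n$, so that $s\le\gamma h_k$ and $s+2\gamma\le\ell$. By Proposition 1 and (3), the Get passes $B_{s+2\gamma}$ with probability at most $2n^{-\gamma}$. ∎

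*Proof of (b).* We use the inputs and timing of Section 5.2, with $M=2n$, but different teams.

Generation 0 owns $n/8$ locations in each of $B_0$ and $B_1$, and all locations of the later batches. This is fewer than $n/2$ locations. The configuration is reachable by filling the batches in order.

Each later generation has teams $0,\dots,\log n$, each of $b=\lfloor n/\log^2n\rfloor$ new processes. In phase 1 of an exchange, each member of team $i$ takes $ci$ steps, and *survives* if it loses them all. Phase 2 is unchanged. In phase 3, each member of a team $i<\log n$ takes one step, and each member of the last team takes $n$ steps. No member reaches its Free during this exchange.

Let $\pi_g$ be the product, over all batches, of the $c$-th power of the density at the end of exchange $g$. Initially $\pi_0=24^{-c}$. Suppose that $\pi_g\ge n^{-1/2}$, and consider exchange $g+1$.

Each new process survives with conditional probability at least $\pi_g$, whatever happened earlier in the exchange. By the Chernoff bound, every team has at least $u=b\pi_g/2$ survivors, except with probability $O(n^{-2})$.

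In phase 3, the survivors of team $i<\log n$ probe independent uniform locations of $B_i$. All these locations end up owned. Let $v=\lfloor u/(6\ln n)\rfloor$, and split $B_i$ into $\min\{v,|B_i|\}$ parts of nearly equal size. A given part is missed with probability at most $e^{-u/(2v)}\le n^{-3}$. So, except with probability $O(n^{-2})$, every batch has density at least $\min\{1,v/|B_i|\}$.

Define $Z_g=\log(1/\pi_g)+4\log\log n+2$. We have $v\ge n\pi_g/\log^4n=n2^{2-Z_g}$ and $|B_i|\le n2^{1-i}$. It follows that
$$\log(1/\pi_{g+1})\le c\sum_{i\ge0}\max\{0,Z_g-1-i\}\le cZ_g^2/2,$$
and hence $Z_{g+1}\le cZ_g^2$.

Thus $cZ_g\le(cZ_0)^{2^g}$, where $Z_0=O(\log\log n)$. For $g\le k$ we have $2^g\le(\log\log n)^{1-\varepsilon}$, so $Z_g=(\log n)^{o(1)}$ and $\pi_g=n^{-o(1)}$. This maintains the assumption $\pi_g\ge n^{-1/2}$. All $k$ exchanges therefore succeed with probability $1-o(1)$.

In exchange $k$, the survivors of the last team enter an empty backup, and fill a prefix of length at least $b\pi_{k-1}/2=n^{1-o(1)}$. The tester reaches the backup with probability $\pi_k=n^{-o(1)}$, and must then scan this whole prefix. ∎

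## 6 Conclusions and Future Work

For test-and-set algorithms under compact oblivious schedules, healing has an optimal rate, and one algorithm achieves it at every age. Most of the improvement comes in the first few generations, while the last part of it takes $\Theta(\log\log n)$ generations in linear space. The LevelArray falls short of this rate only by a triple-logarithmic delay, which returning to the first batch removes.

Two questions remain. Our lower bound does not cover reads or auxiliary shared state, and an algorithm that can detect the end of a generation might heal much sooner. The lower bound also concerns the tail of a single operation. We do not know whether, at age $k$, the slowest of $n$ operations can always be made to take $\Omega(h_k)$ steps with constant probability.
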